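\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PR}{\mathbb{P}^{\mathrm{R}}}
\newcommand{\PX}{\mathbb{P}^{\mathrm{X}}}
\newcommand{\PC}{\mathbb{P}^{\mathrm{C}}}
\newcommand{\inv}{^{\mathrm{i}}}

\title{The limits of universality of conformal testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal test martingales test online whether data are independent and identically distributed (IID). Can they detect every violation of this hypothesis that some valid sequential test detects? We show that they cannot, even for binary data, and find how much they lose. If the observation space has $d+1$ elements, the critical amount of evidence after $n$ observations is $n^{d/2}$. Evidence exceeding it by an unbounded factor can always be used to drive a conformal test martingale to infinity, whereas evidence of any smaller order can be hidden from all conformity measures at once. We also find the asymptotically exact bound on upper conformal probability in terms of upper IID probability. For real-valued data, even evidence growing at the fastest possible rate, $n^{(1-o(1))n}$, can be hidden. Universality is restored if the observations receive random tags and the conformity measure may use earlier p-values.
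\end{abstract}

\section{Introduction}

There are two main ways of testing online the hypothesis of \emph{randomness}, which says that the observations are IID. One converts the observations into conformal p-values and bets against their uniformity; the bettor's capital is a \emph{conformal test martingale} \cite{VNG03,book}. The other uses an \emph{e-process}, which may depend on the data in any way that keeps it valid under randomness \cite{RRLK}. Every valid sequential test can be expressed through an e-process, so e-processes are the benchmark. The relation between the two approaches is discussed in \cite{RRLK,RGVS}. This paper determines what is lost by looking only at the p-values.

For prediction the analogous question has a reassuring answer. Conformal predictors are universal under exchangeability (see \cite{TBR} for a recent account), and Vovk \cite{Vovk25} shows that under randomness they lose, on average, at most a factor of $\mathrm{e}\approx2.72$ in e-values. For testing, the best general result known to us is in \cite{Vovk21}. It says that for every set $H$ of binary sequences of length $n$,
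\begin{equation}\label{eq:old}
  \PC(H)\le n\,\PX(H)\le 1.5\,n^{3/2}\,\PR(H),
\end{equation}
where $\PC$, $\PX$, and $\PR$ are the upper conformal, exchangeability, and randomness probabilities. That paper leaves open the problem of finding sharp bounds. Besides, \eqref{eq:old} covers only binary data and a fixed horizon, and it does not tell us whether conformal testing eventually detects whatever can be detected. Later work gives efficient conformal martingales for particular alternatives \cite{VNG22} and changes of distribution that escape a particular conformity measure \cite{blind}. Our positive results cover all alternatives, and our negative results cover all conformity measures.

We take the main idea from \cite{Vovk25}. Averaging an e-variable over permutations gives its \emph{invariant part}, a function of the bag of observations. In \cite{Vovk25} the loss of a conformal predictor is this invariant part evaluated at counterfactual bags, those containing a false label. The loss is bounded by showing that the distribution of such bags is dominated by a multiple of an IID distribution. In testing, the counterfactual bags are those consistent with the p-values, and the same domination argument applies. What is new is that the conformity measure controls how many of them there are. We design one under which they coalesce quickly.

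Section~\ref{sec:def} gives the definitions. Section~\ref{sec:main} treats finite observation spaces, first for a fixed horizon and then sequentially, and follows each positive result by a statement of its optimality. Section~\ref{sec:general} treats general observation spaces, and Sect.~\ref{sec:concl} lists some remaining questions. The theorems are proved in Appendix~\ref{app}.

\section{Definitions}\label{sec:def}

We observe $z_1,z_2,\dots$ in a measurable space $\Z$ and write $B_n$ for the bag (multiset) of $z_1,\dots,z_n$. All functions are assumed measurable.

A \emph{randomness e-variable} is a function $E:\Z^n\to[0,\infty)$ with $\int E\dd P^n\le1$ for all probability measures $P$ on $\Z$. A \emph{randomness e-process} is a sequence of functions $E_n:\Z^n\to[0,\infty)$, $n\ge1$, such that
\[
  \int_{\{\sigma<\infty\}}E_\sigma\dd P^\infty\le1
\]
for all $P$ and all stopping times $\sigma$. Under randomness it reaches $c$ with probability at most $1/c$, and we interpret $E_n$ as the evidence found against randomness. The \emph{invariant part} of a function $G$ on $\Z^n$ is the function $G\inv$ whose value at a bag $b$ is the average of $G$ over the orderings of $b$.

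A \emph{conformity measure} $A$ assigns a real score $A(b,z)$ to each element $z$ of each bag $b$. At step $n$ we set $\alpha_i:=A(B_n,z_i)$, $i\le n$, and compute the \emph{conformal p-value}
\[
  p_n:=\frac{|\{i:\alpha_i<\alpha_n\}|+\tau_n|\{i:\alpha_i=\alpha_n\}|}{n}.
\]
Here $\tau_1,\tau_2,\dots$ are uniform on $(0,1)$ and independent of each other and of the data. We need the standard validity property \cite{book} in the following form.

\begin{lemma}\label{lem:valid}
If the observations are exchangeable, $(p_1,\dots,p_n)$ is uniform on $[0,1]^n$ and independent of $(B_n,z_{n+1},z_{n+2},\dots)$.
\end{lemma}

\begin{proof}
Suppose this holds for $n-1$. Then $(p_1,\dots,p_{n-1})$ is independent of $(B_n,z_n,z_{n+1},\dots)$. So, given $p_1,\dots,p_{n-1}$, $B_n$, and $z_{n+1},z_{n+2},\dots$, the observation $z_n$ is a uniformly random element of $B_n$. This makes $p_n$ conditionally uniform.
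\end{proof}

A \emph{conformal test martingale} is a process $S_n=F_n(p_1,\dots,p_n)$, where $F_n\ge0$, $F_0=1$, and
\[
  \int_0^1F_n(u_1,\dots,u_{n-1},u)\dd u=F_{n-1}(u_1,\dots,u_{n-1}).
\]
The tester chooses both $A$ and $(F_n)$.

For $H\subseteq\Z^n$, let $\PR(H)$ and $\PX(H)$ be the suprema of the probability of $H$ over the IID and the exchangeable distributions, respectively. Following \cite{Vovk21}, let $\PC(H)$ be the infimum of $1/c$ over all $c>0$ for which some conformal test martingale satisfies $S_n\ge c$, almost surely in $\tau_1,\dots,\tau_n$, on each sequence in $H$.

Let $Q$ be a probability measure on $\Z^\infty$. We call it \emph{$\epsilon$-invisible up to time $N$} if, for every conformity measure, the distribution of $(p_1,\dots,p_N)$ under $Q$ is within $\epsilon$ of uniform in total variation. We call it \emph{$\epsilon$-invisible} if, for every conformity measure, the distribution of $(p_1,p_2,\dots)$ is within $\epsilon$ of the uniform distribution and absolutely continuous with respect to it.

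\begin{remark}
Against an $\epsilon$-invisible $Q$, any test of level $\alpha$ based on a sequence of conformal p-values has power at most $\alpha+\epsilon$, and every conformal test martingale has a finite limit almost surely. This is so even if the tester knows $Q$.
\end{remark}

\section{Main results}\label{sec:main}

In this section $\Z$ consists of $d+1\ge2$ \emph{letters}, and $d$ is fixed.

\subsection{From e-variables to conformal test martingales}

Suppose the evidence is contained in the first $n$ observations, and the conformal martingale may use $t$ further steps to collect it. The price turns out to be of the order
\[
  L(n,t):=\left(\frac{n}{\sqrt{1+\min(t,n)}}\right)^{d}.
\]

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $d$, with the following property. For all $n\ge1$ and $t\ge0$ and each randomness e-variable $E$ on $\Z^n$, there is a conformal test martingale such that, for all data sequences and all $\tau_1,\tau_2,\dots$,
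\begin{equation}\label{eq:upper}
  S_{n+t}\ge\frac{E(z_1,\dots,z_n)}{C\,L(n,t)}.
\end{equation}
For $t=0$ the denominator can be replaced by $\binom{n+d}{d}$.
\end{theorem}

In the binary case this gives $\PC(H)\le(n+1)\PR(H)$, in place of the factor $1.5\,n^{3/2}$ in \eqref{eq:old}. Waiting until time $2n$ reduces the factor further, to $O(\sqrt n)$, whatever the additional observations are.

The binary case also shows how the proof works. The bag $B_m$ and the p-value $p_m$ determine $z_m$, and hence $B_{m-1}$. So the bettor can reconstruct the data backwards from a guess at $B_{n+t}$, and can bet on all the reconstructions together. Two guesses that lead to the same $B_n$ need to be paid for only once. We let a coin toss decide, separately for each bag, which of the two letters is the less conforming. The reconstructions then behave like coalescing random walks, and only about $n/\sqrt t$ of them remain after $t\le n$ steps.

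\begin{remark}
The proof of \eqref{eq:upper} uses only $\int E\dd J\le1$, where $J$ is the Jeffreys mixture of IID distributions. Take $E(z):=Q(z)/J(z)$ for a distribution $Q$ on $\Z^n$. By Stirling's formula, $n^{d/2}J(z)$ and $\max_PP^n(z)$ agree up to constant factors, uniformly in $z\in\Z^n$. Therefore, at time $2n$ a conformal test martingale attains a constant fraction of $Q(z)/\max_PP^n(z)$. This is the universal inference statistic \cite{WRB}, on which the e-process of \cite{RRLK} is based.
\end{remark}

Both statements of Theorem~\ref{thm:upper} are optimal, even for e-variables that are valid under exchangeability.

\begin{theorem}\label{thm:lower}
\textup{(a)} For each $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $t\ge0$. There are $H\subseteq\Z^n$ and a probability measure $Q$, $\epsilon$-invisible up to time $n+t$, such that
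\[
  Q\bigl((z_1,\dots,z_n)\in H\bigr)\ge1-\epsilon,
  \qquad
  \PX(H)\le\frac1{c\,L(n,t)}.
\]
\textup{(b)} As $n\to\infty$, with $H$ ranging over the non-empty subsets of $\Z^n$,
\[
  \max_H\frac{\PC(H)}{\PX(H)}\sim\max_H\frac{\PC(H)}{\PR(H)}\sim\binom{n+d}{d}.
\]
\end{theorem}

To compare (a) with \eqref{eq:upper}, take $E:=cL(n,t)1_H$. If $S_{n+t}\ge E/\lambda$, invisibility and Markov's inequality give $\lambda\ge(1-2\epsilon)cL(n,t)$. In particular, no delay brings the price below the order $n^{d/2}$. Part (b) shows that the first inequality in \eqref{eq:old} is asymptotically exact.

A lower bound in \cite{Vovk25} uses sequences whose sum is $0$ modulo the number of labels. Such a checksum is a function of the bag, so a conformity measure can read it. We use instead a randomly chosen checksum of the ordered sequence. The bettor can verify it only by guessing the bag, and among the many guesses about the expected fraction passes by chance.

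\subsection{From e-processes to conformal test martingales}

Without a horizon, we would like the conformal martingale to tend to infinity, so that randomness is eventually rejected at every significance level.

\begin{theorem}\label{thm:seq-upper}
For each randomness e-process $(E_n)$ there is a conformal test martingale such that $S_n\to\infty$ on every data sequence for which
\[
  \sup_n\frac{E_n}{n^{d/2}}=\infty.
\]
\end{theorem}

No logarithmic factor is paid for not knowing when the evidence will arrive. The next result says that $n^{d/2}$ cannot be replaced by any sequence of smaller order.

\begin{theorem}\label{thm:seq-lower}
Let $\epsilon\in(0,1)$, and let $\gamma_n>0$ satisfy $\gamma_n=o(n^{d/2})$. There are an $\epsilon$-invisible probability measure $Q$ and a randomness e-process $(E_n)$ such that, $Q$-almost surely,
\[
  E_n\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{E_n}{\gamma_n}=\infty.
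\]
\end{theorem}

So conformal testing is not universal, even for binary data. Against this $Q$ there is a valid sequential test of power $1$ at every level $\alpha$, while no conformal test has power above $\alpha+\epsilon$.

\section{General observation spaces}\label{sec:general}

For finite $\Z$ the loss is only polynomial in $n$. For real-valued observations it can be as large as any evidence can be. Notice that every randomness e-process satisfies $E_n\le n^n$, as we see by taking $P$ to be the empirical distribution of $z_1,\dots,z_n$.

\begin{theorem}\label{thm:real}
Let $\Z=\mathbb R$ and $\epsilon\in(0,1)$. There are an $\epsilon$-invisible probability measure $Q$ and a randomness e-process $(E_n)$ such that
\[
  \frac{\ln E_n}{n\ln n}\to1\qquad\text{$Q$-almost surely}.
\]
\end{theorem}

In the proof all observations carry the same key, which lists the orders in which they may arrive. The e-process reads the key. The conformity measure can read it too, but cannot pass it on to the bettor.

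The difficulty is that the conformity measure knows only the bag, while the bettor knows only the p-values. This suggests a remedy. A conformity measure \emph{with feedback} is one whose scores at step $n$ may also depend on $p_1,\dots,p_{n-1}$. The proof of Lemma~\ref{lem:valid} applies to it unchanged. Let us also \emph{tag} the observations, replacing $z_i$ by $(z_i,\omega_i)$, where the $\omega_i$ are uniform on $[0,1]$ and independent of each other and of everything else. Tagging preserves randomness.

\begin{theorem}\label{thm:feedback}
For any measurable space $\Z$ and any probability measure $Q$ on $\Z^\infty$, the following are equivalent:
\begin{itemize}
\item some randomness e-process is unbounded $Q$-almost surely;
\item some conformal test martingale with feedback, applied to the tagged observations, tends to infinity almost surely under $Q$.
\end{itemize}
\end{theorem}

With feedback, the conformity measure can try each element of the bag as the last observation and reconstruct the past accordingly. The true candidate gives the true data, which violate randomness. A modular checksum of the tags ensures that a false candidate gives an almost random ordering, which does not. The true candidate therefore gets a small p-value. Tags without feedback would not suffice, since the proof of Theorem~\ref{thm:real} also applies to tagged observations.

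\section{Conclusion}\label{sec:concl}

On $d+1$ letters, conformal testing costs a factor of order $n^d$ if evidence has to be collected at once, and of order $n^{d/2}$ if a delay is allowed. On the real line it can miss evidence of the largest possible order. With feedback and tags it detects every alternative that can be detected with power one.

Several questions remain:
\begin{itemize}
\item Our invisible alternatives are deliberately artificial. Which natural classes of alternatives can be detected by a single conformal test martingale?
\item What is the asymptotically best constant in \eqref{eq:upper} when $t>0$?
\item The martingale in Theorem~\ref{thm:feedback} depends on $Q$ and reacts after long delays. How fast can it be made, and are tags needed when $\Z$ is finite?
\end{itemize}

\appendix
\section{Proofs}\label{app}

For finite $\Z$, let $U$ and $J$ be the mixtures of $P^\infty$ over the Dirichlet distributions with all parameters equal to $1$ and to $1/2$, respectively. Under $U$, the bag $B_m$ is uniform on the $\binom{m+d}{d}\ge m^d/d!$ bags of size $m$. We will use $J$, the mixture of \cite{KT}, for alphabets of several sizes. For a bag of size $m\ge1$ with letter counts $b=(b_1,\dots,b_k)$,
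\begin{equation}\label{eq:J}
  J(b):=J(B_m=b)
  =\frac{m!\,\Gamma(k/2)}{\Gamma(m+k/2)}\prod_{i=1}^k\frac{\Gamma(b_i+1/2)}{b_i!\,\Gamma(1/2)}
  \asymp m^{1-k/2}\prod_{i=1}^k(b_i+1)^{-1/2}.
\end{equation}
The constants implicit in $\asymp$ and $\lesssim$ depend only on $d$.

We also use McDiarmid's inequality \cite{McD}. Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is changed. Then each of the events $X\ge\E X+\delta$ and $X\le\E X-\delta$ has probability at most $\exp(-2\delta^2/\sum_ic_i^2)$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\Z=\{1,\dots,d+1\}$. Toss an independent fair coin for each tuple $(m,b_1,\dots,b_j)$, $1\le j\le d$, and call $j$ the \emph{level} of this coin. Lay out a bag $b$ of size $m$ in cells $1,\dots,m$ as follows. For $j=1,\dots,d$ in turn, put the $b_j$ copies of letter $j$ at the left or the right end of the interval of free cells, according to the coin $(m,b_1,\dots,b_j)$. Letter $d+1$ fills the remaining cells. The score of a letter is the index of its first cell. Each outcome of the coins thus defines a conformity measure.

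The \emph{rank} $r_m:=\lceil mp_m\rceil$ is one of the cells occupied by $z_m$ in the layout of $B_m$. To \emph{decode} a bag of size $m$, we remove the letter in cell $r_m$ of its layout, then the letter in cell $r_{m-1}$ of the layout of the remaining bag, and so on. Decoding $B_m$ gives $z_m,z_{m-1},\dots,z_1$. Let $V_{n,N}$ be the set of bags of size $n$ reached by decoding the bags of size $N$. It depends only on the ranks and coins at times $n+1,\dots,N$, it shrinks as $N$ grows, and it always contains the true bag $B_n$.

In this subsection $\Pr$ refers to the coins and to independent uniform ranks. Given the coins, decoding a fixed bag produces a uniformly random ordering of it.

We start with two letters. The argument uses the familiar duality for coalescing walks on the line \cite{Arratia}; running a chain from all states with shared randomness is the device of \cite{PW}.

\begin{lemma}\label{lem:binary}
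For $d=1$, let $\psi(m,t,k):=\Pr\bigl((k,m-k)\in V_{m,m+t}\bigr)$. If $\mu:=\min(k,m-k)\ge1$, then
\[
  \psi(m,t,k)^2\le\frac{64}{\mu}\left(1+\frac{2m}{t+1}\right).
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial and $\psi$ is nonincreasing in $t$. So it suffices to prove $\psi\le4/\sqrt{qt}$ for $1\le t\le m$, where $q:=\mu/(4m)$. We may assume $qt>1$.

Identify a bag with its number of 1s. The decoding step at time $s+1$ maps $x$ to $x-\xi(x)$, where $\xi(x)$ is the indicator of $r_{s+1}\le x$ or of $r_{s+1}>s+1-x$, according to the coin $(s+1,x)$. This map is nondecreasing. Hence the bags of size $s\ge m$ that lead to $k$ form an interval $[\beta_s,\beta'_s)$, where
\[
  \beta_m=k,\quad\beta'_m=k+1,\qquad
  \beta_{s+1}=\beta_s+\xi(\beta_s),\quad\beta'_{s+1}=\beta'_s+\xi(\beta'_s).
\]
The width $W_s:=\beta'_s-\beta_s$ changes by at most 1 at each step and is absorbed at $0$, and $\psi=\Pr(W_{m+t}>0)$. Since $\E\xi(x)=x/(s+1)$, the process $W_s/(s+1)$ is a martingale. So $\E W_\sigma\le2$ for each stopping time $\sigma\in[m,2m]$.

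Suppose $W_s>0$ and $s<2m$. With probability $1/2$ the coins for $\beta_s$ and $\beta'_s$ differ, and then the width decreases with probability $\min(\beta_s,s+1-\beta'_s)/(s+1)$. Both $\beta_s$ and $s+1-\beta'_s$ are nondecreasing in $s$, with initial values $k$ and $m-k$. So the width decreases with conditional probability at least $q$. As its drift is positive, it also increases with probability at least $q$, and $W_s^2$ has drift at least $2q$.

Set $\ell:=\lceil\sqrt{qt}\rceil$, and let $\sigma$ be the first time when $W_s\in\{0,\ell\}$ or $s=m+t$. Then $\Pr(W_\sigma=\ell)\le2/\ell$ and
\[
  2q\,\E(\sigma-m)\le\E W_\sigma^2\le\ell\,\E W_\sigma\le2\ell.
\]
Therefore $\psi\le\Pr(W_\sigma=\ell)+\Pr(\sigma=m+t)\le2/\ell+\ell/(qt)\le4/\sqrt{qt}$.
\end{proof}

The next lemma dominates the counterfactual bags by an IID mixture.

\begin{lemma}\label{lem:dom}
For each bag $b$ of size $n$, $\Pr(b\in V_{n,n+t})\lesssim L(n,t)J(b)$.
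\end{lemma}

\begin{proof}
If $\min(t,n)<d$, this follows from $J(b)\gtrsim n^{-d}$. Otherwise set $u:=\lfloor\min(t,n)/d\rfloor\ge1$ and $m_j:=n+(d-j)u\in[n,2n]$ for $j=0,\dots,d$.

The \emph{$j$-truncation} of a bag is obtained by merging the letters $j+1,\dots,d+1$ into one. By construction, the $j$-truncation after a decoding step is determined by the $j$-truncation before it, the rank, and the coins of levels at most $j$. Let $V^j$ be the set of $j$-truncations of the bags in $V_{m_j,n+t}$. We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
  \Pr(b\in V^j)\lesssim(n/\sqrt u)^jJ(b)
\end{equation}
for all bags $b$ of size $m_j$ on $j+1$ letters. This is trivial for $j=0$, and for $j=d$ it gives the lemma.

Let $j\ge1$, let $a$ be the $(j-1)$-truncation of $b$, and put
\[
  k:=b_j,\qquad m:=a_j=b_j+b_{j+1},\qquad\mu:=\min(k,m-k).
\]
If $b\in V^j$, there is $a'\in V^{j-1}$ that leads to $a$ and whose last letter can be split in two so that the resulting bag leads to $b$. The event $a'\in V^{j-1}$ is independent of the ranks and coins at times $m_j+1,\dots,m_{j-1}$.

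Condition on the coins of levels below $j$ and on a trajectory from $a'$ to $a$. At the $t':=a'_j-a_j$ steps at which the merged letter is removed, the ranks are independent and uniform on its cells. The coins of level $j$ are still independent and fair. So at these steps the splittings of the merged letter are decoded exactly as in the binary case, and at the other steps they do not change. Some splitting therefore leads to $b$ with conditional probability $\psi(m,t',k)$.

The probability that $a'$ leads to $a$ is $J(B_{m_j}=a\mid B_{m_{j-1}}=a')$, since both describe sampling without replacement. Summing over $a'$ and using the inductive assumption, we get
\begin{equation}\label{eq:step}
  \Pr(b\in V^j)\lesssim(n/\sqrt u)^{j-1}J(a)\,\E\psi(m,t',k),
\end{equation}
where $t'$ now has its conditional distribution under $J$ given $B_{m_j}=a$. This distribution is binomial with $u$ trials and a random success probability $\theta$. Here $\theta$ is beta distributed with parameters $m+1/2$ and $m_j-m+(j-1)/2$ (and $\theta=1$ if $j=1$). If $\mu\ge1$, then $m\ge2$ and
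\[
  \E\frac1{t'+1}\le\E\frac1{(u+1)\theta}=\frac{m_j+j/2-1}{(u+1)(m-1/2)}\lesssim\frac{n}{um}.
\]
Lemma~\ref{lem:binary} and Jensen's inequality now give
\[
  \E\psi(m,t',k)\lesssim\sqrt{n/u}\,(\mu+1)^{-1/2},
\]
which is also trivially true for $\mu=0$. Finally, by \eqref{eq:J},
\[
  \frac{J(b)}{J(a)}\asymp\sqrt{\frac{m+1}{n(k+1)(m-k+1)}}\ge\frac1{\sqrt{n(\mu+1)}}.
\]
Substituting the last two bounds into \eqref{eq:step} gives \eqref{eq:ind}.
\end{proof}

Now fix the coins, $N\ge n$, and a function $G\ge0$ on $\Z^n$. Let $z(b)\in\Z^n$ be the sequence obtained by decoding $b$. Consider the function $\sum_{b\in V_{n,N}}G(z(b))$ of the ranks $r_1,\dots,r_N$. Its conditional expectations given $r_1,\dots,r_m$, $m\ge0$, form a nonnegative martingale $M^{G,N}$. On the actual data $B_n\in V_{n,N}$, and so
\begin{equation}\label{eq:cover}
  M^{G,N}_m\ge G(z_1,\dots,z_n)\qquad\text{for all }m\ge N.
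\end{equation}
Since $V_{n,N}$ and $z(b)$ depend on disjoint sets of ranks,
\[
  M^{G,N}_0=\sum_b\Pr(b\in V_{n,N}\mid\text{coins})\,G\inv(b).
\]
By Lemma~\ref{lem:dom}, the average over the coins satisfies
\begin{equation}\label{eq:cost}
  \E M_0^{G,N}\le C\,L(n,N-n)\sum_bJ(b)G\inv(b)=C\,L(n,N-n)\int G\dd J.
\end{equation}
Take $G:=E$ and $N:=n+t$. As $J$ is an IID mixture, $\int E\dd J\le1$. So some outcome of the coins gives $M_0^{E,N}\le\lambda:=CL(n,t)$. Then $S:=(M^{E,N}+\lambda-M_0^{E,N})/\lambda$ is a conformal test martingale satisfying \eqref{eq:upper}.

For $t=0$ we can take $\lambda:=\binom{n+d}{d}$, since for any coins
\[
  M_0^{E,n}=\sum_bE\inv(b)=\binom{n+d}{d}\int E\dd U\le\binom{n+d}{d}.
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove a lemma that will also serve for Theorem~\ref{thm:seq-lower}. It is a soft-covering argument \cite{Wyner}. As in \cite{GCP}, strong concentration allows a union bound over the observers, and as in \cite{CG}, spread distributions are reduced to flat ones.

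For $0\le m<n$, a \emph{class} is the set of all sequences in $\Z^n$ with given first $m$ terms and a given bag of the other $n-m$ terms.

\begin{lemma}\label{lem:hide}
Fix $m\ge0$, a function $f\ge0$ on $\Z^m$, and $\epsilon\in(0,1)$. There is $c>0$ such that, for all sufficiently large $n$ and all $t\in\{0,\dots,n\}$, there exist $H\subseteq\Z^n$ and $h:\Z^n\to[0,\infty)$ with these properties:
\begin{enumerate}
\item[(i)] $h$ has average $1$ on each class;
\item[(ii)] $\PX(H)\le1/(cL(n,t))$ and $\int_{\Z^n\setminus H}fh\dd U\le\epsilon$;
\item[(iii)] for each conformity measure and each $N\ge n$ with $\min(N-n,n)\le t$,
\[
  \E_U\bigl|\E_U(fh-f\mid p_1,\dots,p_N)\bigr|\le\epsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
  F:=\max(1,\max f),\quad\delta:=\frac{\epsilon}{6F},\quad
  a:=\sqrt{\frac{1+t}{\delta}},\quad
  s:=\left\lfloor\frac{\delta}{d!}\Bigl(\frac{n}{3a}\Bigr)^d\right\rfloor.
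\]
For large $n$, uniformly in $t$, the integer $s$ is at least a constant multiple of $L(n,t)$. So we can choose $c\in(0,1)$ such that $R:=cL(n,t)$ satisfies $2R\le\delta^2s$.

\emph{Construction.}
Call a class $T$ \emph{rich} if $|T|\ge2^{\sqrt n}$. A class is rich whenever two letters occur at least $\sqrt n$ times each among the last $n-m$ terms. Only $O(n^{d/2})$ bags of size $n-m$ fail this condition, so the $U$-probability of the union of the rich classes tends to 1.

From each rich class $T$ draw $M_T:=\lfloor|T|/R\rfloor$ sequences uniformly, with all draws independent. For large $n$, $M_T\ge|T|/(2R)$. Let $H$ be the set of all sequences drawn. For $z$ in a rich class $T$, let $h(z)$ be $|T|/M_T$ times the number of times $z$ was drawn. Set $h:=1$ on the other classes.

Property (i) is immediate. The set $H$ occupies at most a fraction $1/R$ of each class, so $\PX(H)\le1/R$. Outside $H$ the function $h$ vanishes on the rich classes, which gives the rest of (ii) for large $n$.

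\emph{The conditional expectation.}
Under $U$, let $\rho_b(z\mid u)$ be the probability of $(z_1,\dots,z_n)=z$ given $B_n=b$ and $(p_1,\dots,p_n)=u$. Define
\[
  g_b(u):=\sum_z\rho_b(z\mid u)f(z)(h(z)-1),\qquad
  w(b):=U(B_n=b\mid p_{n+1},\dots,p_N).
\]
The p-values $p_{n+1},\dots,p_N$ depend on the first $n$ observations only through $B_n$. So they are independent of $(z_1,\dots,z_n,p_1,\dots,p_n)$ given $B_n$. By Lemma~\ref{lem:valid}, $(p_1,\dots,p_n)$ is uniform and independent of $(B_n,p_{n+1},\dots,p_N)$. Hence the left-hand side of (iii) equals
\begin{equation}\label{eq:norm}
  \E_U\Bigl\|\sum_bw(b)g_b\Bigr\|,
\end{equation}
where $\|\cdot\|$ is the norm of $L^1([0,1]^n)$. By (i), $\|g_b\|\le2F$.

\emph{The weights $w$ are spread out.}
Let $V^*$ consist of $s$ bags with the largest weights. Given $B_N$, the bag $B_n$ is hypergeometric with mean $(n/N)B_N$, and the variances of its counts sum to at most $\min(n,N-n)\le t$. So with probability at least $1-\delta$ all its counts are within $a$ of their means. For a given $b$, at most $(2aN/n+1)^d\le(3aN/n)^d$ values of $B_N$ have all these means within $a$ of $b$. As $B_N$ is uniform and, by Lemma~\ref{lem:valid}, independent of $V^*$,
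\begin{equation}\label{eq:spread}
  \E_U\,w(V^*)=U(B_n\in V^*)\le\delta+s\,d!\,(3a/n)^d\le2\delta.
\end{equation}
The weights outside $V^*$ are at most $1/s$ and sum to at most 1. They therefore form a convex combination of vectors $1_V/s$ with $|V|\le s$.

\emph{Flat weights.}
Fix a conformity measure and a set $V$ of at most $s$ bags. Consider $X:=\|s^{-1}\sum_{b\in V}g_b\|$ as a function of the draws. Each $h(z)$ has mean 1 and variance at most $2R$. So for a fixed $u$ the variables $g_b(u)$ are independent and centred, with variances at most $2F^2R$ by Jensen's inequality. This gives $\E X\le F\sqrt{2R/s}\le F\delta$.

Let $T_b$ be the set of orderings of $b$. Since $\int\rho_b(z\mid u)\dd u=1/|T_b|$ for $z\in T_b$, changing one draw in a class $T\subseteq T_b$, $b\in V$, changes $X$ by at most $2F|T|/(sM_T|T_b|)$. The squares of these bounds sum to at most $4F^2/\min_TM_T\le8F^2R\,2^{-\sqrt n}$. By McDiarmid's inequality, $X>F\delta+\delta$ has probability at most
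\[
  \exp\bigl(-\delta^22^{\sqrt n}/(4F^2R)\bigr),\qquad\text{where }R\le n^d.
\]
The variable $X$ depends on the conformity measure only through the weak ordering of the letters in each bag of size at most $n$. There are $\exp(O(n^{d+1}))$ choices of these orderings and of $V$. So for large $n$ some outcome of the draws gives $X\le F\delta+\delta$ for all of them.

For this outcome, convexity and \eqref{eq:spread} bound \eqref{eq:norm} by $2F\cdot2\delta+F\delta+\delta\le\epsilon$.
\end{proof}

For part (a) of the theorem, apply the lemma with $m=0$, $f=1$, and $\min(t,n)$ in place of $t$. Let $Q$ have density $h$ with respect to $U$. The density of $(p_1,\dots,p_N)$ under $Q$ is $\E_U(h\mid p_1,\dots,p_N)$, so (ii) and (iii) give the claim.

For part (b), $\PR\le\PX$, and Theorem~\ref{thm:upper} applied to $E:=1_H/\PR(H)$ shows that both maxima are at most $\binom{n+d}{d}$. For the lower bound, draw $H$ as in the lemma, with $m=0$ but with $R:=n\binom{n+d}{d}$. Then $\PX(H)\le1/R$.

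Given a data sequence, the vector $(p_1,\dots,p_n)$ is uniform on a box in $[0,1]^n$. If $S_n\ge c$ almost surely on $H$, then $1/c$ is at least the volume $Y$ of the union of the boxes of the sequences in $H$. Breaking ties between the scores of different letters only shrinks the boxes, so we may assume there are no such ties. The boxes of the orderings of a bag $b$ then partition the cube, up to a null set, into parts of volume $1/|T_b|$.

With $T$ ranging over the rich classes, $\sum_TM_T/|T|=(1-o(1))/n$. Hence
\[
  \E Y=1-\prod_T(1-1/|T|)^{M_T}\ge(1-o(1))/n.
\]
One draw from $T$ changes $Y$ by at most $1/|T|$, and $\sum_TM_T/|T|^2\le2^{-\sqrt n}$. By McDiarmid's inequality with $\delta=n^{-2}$ and the same union bound as before, some $H$ has $Y\ge(1-o(1))/n$ for all conformity measures. For this $H$,
\[
  \frac{\PC(H)}{\PX(H)}\ge(1-o(1))\frac Rn=(1-o(1))\binom{n+d}{d}.
\]

\subsection{Proof of Theorem~\ref{thm:seq-upper}}

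For $i\ge1$, let $\sigma_i$ be the first $n$ with $E_n\ge2^in^{d/2}$. For $j\ge0$, let $G_{ij}$ be the indicator of $2^{j-1}<\sigma_i\le2^j$, regarded as a function on $\Z^{2^j}$. Let $M^{ij}$ be the martingale of Sect.~\ref{app:upper} for $G=G_{ij}$ and $N=2^{j+1}$. We use the same coins, and so the same conformity measure, for all $i$ and $j$. By \eqref{eq:cost},
\begin{align*}
  \E\sum_jM^{ij}_0
  &\lesssim\sum_j2^{jd/2}\int G_{ij}\dd J
  \lesssim\int_{\{\sigma_i<\infty\}}\sigma_i^{d/2}\dd J\\
  &\le2^{-i}\int_{\{\sigma_i<\infty\}}E_{\sigma_i}\dd J\le2^{-i}.
\end{align*}
We can therefore fix the coins so that $\sum_{i,j}M_0^{ij}<\infty$. Let $S$ be $1+\sum_{i,j}M^{ij}$ divided by its initial value. It is finite at each time, since each finite sequence of ranks has positive probability. So it is a conformal test martingale.

If $\sup_nE_n/n^{d/2}=\infty$, every $\sigma_i$ is finite. By \eqref{eq:cover}, for each $i$ there is then $j$ such that $M^{ij}$ is at least 1 from some time on. Hence $S_n\to\infty$.

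\subsection{Proof of Theorem~\ref{thm:seq-lower}}\label{app:seq-lower}

Set $n_0:=0$ and $f_0:=1$. For $j=1,2,\dots$ apply Lemma~\ref{lem:hide} with $m=n_{j-1}$, $f=f_{j-1}$, $\epsilon2^{-j}$ in place of $\epsilon$, and $t=n$. The resulting constant $c_j$ does not depend on $n$, and $L(n,n)\sim n^{d/2}$. So we can take $n=n_j$ so large that
\[
  R_j:=c_jL(n_j,n_j)\ge4^j\max(1,\gamma_{n_j}).
\]
Let $H_j$ and $h_j$ be given by the lemma, and set $f_j:=f_{j-1}h_j$.

By (i) and exchangeability, $\E_U(f_j\mid z_1,\dots,z_{n_{j-1}})=f_{j-1}$. Let $Q_j$ have density $f_j$ with respect to $U$. By Kolmogorov's extension theorem, there is $Q$ that agrees with each $Q_j$ on the first $n_j$ observations.

Fix a conformity measure. Under $Q_j$ the sequence of p-values has density $\E_U(f_j\mid p_1,p_2,\dots)$ with respect to the uniform distribution. Letting $N\to\infty$ in (iii), we see that the densities for $j-1$ and $j$ are within $\epsilon2^{-j}$ in $L^1$. So they converge in $L^1$ to a density within $\epsilon$ of 1. This is the density of the p-values under $Q$, because any finite set of p-values has the same distribution under $Q$ as under all $Q_j$ with $j$ large. Thus $Q$ is $\epsilon$-invisible.

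Define
\[
  E_n:=\sum_{j:\,n_j\le n}2^{-j}R_j1_{H_j}(z_1,\dots,z_{n_j}).
\]
This process is nondecreasing, and by (ii) its limit has expectation at most 1 under each $P^\infty$. So it is a randomness e-process. Again by (ii), $(z_1,\dots,z_{n_j})\notin H_j$ has $Q$-probability at most $2^{-j}$. By the Borel--Cantelli lemma, $Q$-almost surely $E_{n_j}\ge2^j\max(1,\gamma_{n_j})$ for all large $j$.

\subsection{Proof of Theorem~\ref{thm:real}}

Divide time into consecutive blocks of lengths $\ell_j:=\ell_0+\lceil\exp\sqrt j\,\rceil$, $j\ge1$, where $\ell_0$ is a large integer. Block $j$ ends at time $n_j:=\ell_1+\dots+\ell_j$, and $n_0:=0$. Notice that $\ell_j\ge\ell_0+j$ and $n_j<\ell_j^2$.

A \emph{key} specifies, for each $j$, a list of $8^{\ell_j}$ permutations of $\{1,\dots,\ell_j\}$. Let $\mathbf K$ be the space of keys. Since $\mathbf K\times[0,1]$ is Borel isomorphic to $\mathbb R$, we may take it as $\Z$.

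Under $Q$, all permutations in the key $\kappa$ are drawn independently and uniformly, and $z_i=(\kappa,x_i)$ for all $i$. To generate the $x_i$ in block $j$, we draw $\ell_j$ independent uniform numbers, sort them, and arrange them by a permutation chosen uniformly from the $j$th list. Define $Q_j$ in the same way, except that after block $j$ the $x_i$ are independent and uniform. Under $Q_0$ the observations are IID given $\kappa$.

\emph{The e-process.}
Suppose the observations in block $j$ have a common key and distinct $x_i$. Then let $h_j$ be $\ell_j!/8^{\ell_j}$ times the number of occurrences of their order pattern in the $j$th list of that key. Otherwise set $h_j:=1$. The average of $h_j$ over the permutations of the block is 1. So $h_1\cdots h_j$ has expectation 1 under each $P^\infty$, and
\[
  E_n:=\sum_{j:\,n_j\le n}2^{-j}h_1\cdots h_j
\]
is a nondecreasing randomness e-process. Under $Q$, $h_j\ge\ell_j!/8^{\ell_j}$ almost surely. We have $\ln\ell_j\sim\ln n_j$ and $n_{j+1}\sim n_j$, whence $\sum_{i\le j}\ln(\ell_i!/8^{\ell_i})\sim n_j\ln n_j$. Together with $E_n\le n^n$, this gives $\ln E_n\sim n\ln n$.

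\emph{Invisibility.}
Fix a conformity measure and a function $\phi:[0,1]^\infty\to[0,1]$ of the p-values. We compare its expectations under $Q_{j-1}$ and $Q_j$. Write $m:=n_{j-1}$, $n:=n_j$, and $\ell:=\ell_j$.

Condition on the key, the observations outside block $j$, the bag of block $j$, and all $\tau_i$. These have the same joint distribution under both measures, and they determine
\[
  \zeta:=(p_1,\dots,p_m,\ \tau_{m+1},\dots,\tau_n,\ p_{n+1},p_{n+2},\dots).
\]
Only the permutation $\pi$ of block $j$ remains random. It is uniform on all permutations under $Q_{j-1}$, and uniform on the $j$th list under $Q_j$.

Number the elements of the block in increasing order. For $i\in I\subseteq\{1,\dots,\ell\}$, add the elements indexed by $I$ to $B_m$. Record how many scores in the resulting bag are below that of element $i$ and how many are equal to it. These records form a table $\Lambda$. There are at most $(n+1)^{2\ell2^\ell}$ possible tables, and $\Lambda$, $\zeta$, and $\pi$ determine all p-values. Write $\phi_{\Lambda,\zeta}(\pi)$ for the resulting value of $\phi$.

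Let $\Delta$ be the maximum, over all possible tables $\Lambda$, of the absolute difference between the averages of $\phi_{\Lambda,\zeta}$ over the $j$th list and over all permutations. Then $\Delta\le1$ is a function of $(\zeta,\kappa)$, and
\[
  |\E_{Q_j}\phi-\E_{Q_{j-1}}\phi|\le\E_{Q_{j-1}}\Delta.
\]
Under $Q_0$, the vector $\zeta$ is uniform given $\kappa$. This follows from Lemma~\ref{lem:valid} and the fact that the p-values outside the block do not involve $\tau_{m+1},\dots,\tau_n$. So $\zeta$ is independent of $\kappa$, and McDiarmid's inequality with a union bound gives
\[
  Q_0\bigl(\Delta>2^{-\ell/2}\bigr)\le2(n+1)^{2\ell2^\ell}\exp(-2\cdot4^\ell).
\]
The density of $Q_{j-1}$ with respect to $Q_0$ is $h_1\cdots h_{j-1}\le m!$. Since $m<n<\ell^2$, for large $\ell_0$ we obtain
\[
  \E_{Q_{j-1}}\Delta\le2^{-\ell/2}+2\,m!\,(n+1)^{2\ell2^\ell}\exp(-2\cdot4^\ell)\le2\cdot2^{-\ell/2}.
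\]
So the distributions of the p-values under $Q_{j-1}$ and $Q_j$ are within $2\cdot2^{-\ell_j/2}$ in total variation. These bounds sum to at most $\epsilon$ for large $\ell_0$. The distribution under $Q_0$ is uniform, and the others are absolutely continuous with respect to it. Passing to the limit as in Sect.~\ref{app:seq-lower} shows that $Q$ is $\epsilon$-invisible.

\subsection{Proof of Theorem~\ref{thm:feedback}}

Suppose first that $S_n\to\infty$ almost surely. Define
\[
  E_n:=\sum_{j\ge1}\Pr\Bigl(\max_{m\le n}S_m\ge2^j\Bigr),
\]
where the probability is over the tags and the $\tau_i$, with $z_1,\dots,z_n$ fixed. This process is nondecreasing. By Ville's inequality its limit has expectation at most $\sum_j2^{-j}=1$ under each $P^\infty$. So it is a randomness e-process, and it tends to infinity $Q$-almost surely.

Conversely, let $(E_n)$ be a randomness e-process that is unbounded $Q$-almost surely. Extract from each tag $\omega_i$ independent variables $\omega_{i,0},\omega_{i,1},\dots$, where $\omega_{i,0}$ is uniform on $[0,1]$ and $\omega_{i,m}$ is uniform on $\{0,\dots,m-1\}$ for $m\ge1$. We ignore the null event that two of the $\omega_{i,0}$ coincide.

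\emph{The conformity measure.}
There will be special steps $N_1<N_2<\cdots$; put $N_0:=0$. At any other step $m$, sort the bag by $\omega_{i,0}$ and rotate the sorted list cyclically by the \emph{checksum} $\sum_i\omega_{i,m}\bmod m$, the sum being over the bag. The score of an element is its position in the rotated list. So $r_m:=\lceil mp_m\rceil$ is the position of the last observation, and we can decode bags as in Sect.~\ref{app:upper}.

Given $k:=N_{j-1}$, set $\eta:=8^{-j}$. Choose $n>k$ such that
\[
  H:=\Bigl\{(z_1,\dots,z_n):\max_{i\le n}E_i\ge k!/\eta\Bigr\}
\]
has $Q$-probability at least $1-\eta$. Let $\bar H$ be the closure of $H$ under permutations of the first $k$ terms. Then $\PR(\bar H)\le k!\,\PR(H)\le\eta$. Choose $N=N_j$ such that $(n^2+5)/(N-1)\le\eta$.

To score an element of the bag at step $N$, remove it and decode the rest using $r_{N-1},\dots,r_{k+1}$. This is where feedback is used. The result is a sequence known up to the order of its first $k$ terms. The score is 0 if its first $n$ terms, without tags, form an element of $\bar H$, and it is 1 otherwise.

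\emph{The p-value at a special step.}
Fix the data, with $(z_1,\dots,z_n)\in H$, and fix all $\omega_{i,0}$. Observation $N$ has score 0, so $p_N$ is at most the fraction of elements with score 0.

Consider a false candidate $i<N$. Decoding produces index sets $I_m$ of size $m$, starting from $I_{N-1}=\{1,\dots,N\}\setminus\{i\}$. The step from $I_m$ to $I_{m-1}$ uses only the variables $\omega_{\cdot,m}$, which are independent of those used before it. If $I_m\ne\{1,\dots,m\}$, then $I_m$ contains an index greater than $m$. Its checksum is then uniform and independent of $r_m$, so the element removed is uniform on $I_m$.

We can therefore couple the decoding with a uniformly random ordering of $I_{N-1}$, so that they agree unless that ordering has $\{1,\dots,m\}$ as its first $m$ elements for some $m\in\{1,\dots,N-2\}$. The probability of this exception is at most
\[
  \sum_{m=1}^{N-2}\binom{N-1}{m}^{-1}\le\frac4{N-1}.
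\]
The first $n$ terms of the random ordering are a sample without replacement from $N-1$ fixed observations. Their distribution is within $n^2/(N-1)$ in total variation of that of a sample with replacement, which is IID. So candidate $i$ gets score 0 with probability at most $\eta+(n^2+4)/(N-1)$.

Adding $1/N$ for the true candidate and $\eta$ for the data outside $H$, we find that the expectation of $p_{N_j}$ under $Q$ is at most $3\cdot8^{-j}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $p_{N_j}\le4^{-j}$ for all large $j$. Hence the conformal test martingale with feedback
\[
  S_m:=\sum_{j\ge1:\,N_j>m}2^{-j}+\sum_{j\ge1:\,N_j\le m}2^j\,1\{p_{N_j}\le4^{-j}\}
\]
tends to infinity almost surely.

\end{document}
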